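# Optimal tree inference from noisy velocity fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of a differentiation tree from one snapshot of $N$ cells, in which the expression levels and RNA velocities of $n$ genes are measured with noise of fixed size and known law. The edges are unknown smooth curves, each carrying a steady flux of cells, so that the data are noisy samples from the oriented varifold of the tree. We prove that $O(n)$ cells suffice to recover the topology, and that the root, the leaves and the fluxes can be estimated at the rate $\sqrt{n/N}$. If the velocity jumps at branching nodes, the optimal rate for the shortest-path distance under Gaussian noise is $N^{-\Theta(1/\log\log N)}$ for $N\ge n^2$. Without velocities, the errors on the leaves and on the distance are at least a power of $1/\log N$. In this model, RNA velocity therefore reduces exponentially the number of cells required. We also prove sharp stability estimates for varifold distances between trees at every fixed bandwidth.

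**Keywords:** varifold · tree · RNA velocity · minimax rate

## 1 Introduction

Single-cell RNA sequencing records each cell once, at an unknown stage of its development. Trajectory inference aims to reassemble the developmental process from such a snapshot [16]. For differentiation, the process is a rooted tree. Its leaves are the terminal cell types and its shortest-path distance measures developmental time. RNA velocity [9] adds to the expression profile of each cell an estimate of its time derivative. Both measurements are very noisy, and sequencing more cells does not reduce the noise on any one of them.

Maignant, Conrad and von Tycowicz [14] proposed to infer the tree from varifold distances [7] between integral curves of the velocity field. They showed that the squared distance approximates a tree metric when the curves are known exactly and the bandwidths tend to zero. Their method VeloTree [15] applies this idea to data, with guarantees in the same ideal setting. This leaves two questions. How accurately can the tree be inferred from the noisy measurements themselves? How much do the velocities contribute?

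Existing results restrict either the noise or the shape of the tree. Metric graphs can be reconstructed when the noise is small compared with their features [1, 11], or from scores that are accurate down to the scale of these features [21]. Under fixed noise, there are guarantees for piecewise linear curves [12], for junctions of straight arms [17], and for detecting a bifurcation when the progression times are known [6]. For general smooth shapes under Gaussian noise, the Hausdorff error decays only logarithmically [5].

We answer both questions for populations in steady state. For Gaussian noise and $N\ge n^2$, the minimax errors are as follows.

| Target | Expression only | Expression and velocity |
|---|---|---|
| Leaves | at least $(\log N)^{-C}$ | $\Theta(\sqrt{n/N})$ |
| Shortest-path distance, abrupt branching | at least $(\log N)^{-C}$ | $N^{-\Theta(1/\log\log N)}$ |
| Shortest-path distance, tangential branching of finite order | at least $(\log N)^{-C}$ | $(\log N)^{-\Theta(1)}$ |

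One estimator attains the three rates in the last column, and it also applies to Poisson counts of spliced and unspliced RNA.

Velocities help in two ways. First, they give access to the boundary of the tree, a finite sum of Dirac masses, which is easy to deconvolve. The underlying identity is classical: it is the Liouville equation of occupation measures [10] and the population balance law of [19]. Second, a jump in velocity disconnects the edges in the space of positions and velocities, where polynomials can then separate them.

The closest precedent for the intermediate rate is due to Aragam and Tai [2], who found it for the components of a one-dimensional Gaussian mixture with separated mixing densities. Their lower bound perturbs the mixing density. Here the density is constant along edges and the velocity must remain the derivative of the position, so we have to deform the curves instead. Our construction is inspired by the existence of smooth curves that are not pluripolar [3]. The comparison of mixtures through their moments follows [4, 20], and matching moments by a fixed-point argument is familiar from design theory [8].

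Section 2 describes the model and states the statistical results. Section 3 proves the stability estimates for varifolds, and Section 4 derives the estimator from them. Section 5 proves the lower bounds.

## 2 Description of the problem

Let $T=(V,E,r)$ be a finite rooted tree with at least one edge and no node of degree two. Its edges are oriented away from the root. Each node $i$ has a position $x_i\in\mathbb R^n$, where $n\ge2$. Each edge $e=(i,j)$ has a *duration* $\ell_e$, a *flux* $w_e$, and a curve $\gamma_e:[0,\ell_e]\to\mathbb R^n$ from $x_i$ to $x_j$.

We regard $e$ as a segment of length $\ell_e$. For points $p,q$ of $T$, we write $d_T(p,q)$ for their shortest-path distance, $[p,q]$ for the path between them, and $x_p$ for the position of $p$. The *lift* of $e$ is $z_e=(\gamma_e,\dot\gamma_e)$. Its image is $\Gamma_e\subset\mathbb R^{2n}$, and $\Gamma=\bigcup_e\Gamma_e$.

Cells flow through $e$ at the constant rate $w_e$. The position and velocity $z=(x,v)$ of a random cell therefore have the law

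$$\mu_T(f)=\sum_{e\in E}w_e\int_0^{\ell_e}f(z_e(t))\,dt,\qquad\text{normalized by }\sum_e w_e\ell_e=1 .$$

For unit speeds and equal fluxes, this is the normalized oriented varifold of the embedded tree, in the sense of [7, 14].

The *balance* $b_i$ of a node is its incoming flux minus its outgoing flux. It is nonzero at the root and at the leaves. It vanishes at a branching node where cells choose a branch without dividing, and we then call the node *balanced*. For every smooth $f$ on $\mathbb R^n$, integration along the edges gives

$$\int\langle\nabla f(x),v\rangle\,d\mu_T=\sum_{i\in V}b_if(x_i).\tag{1}$$

Fix an integer $\beta\ge3$ and a constant $M$, sufficiently large in terms of $\beta$. Fix also a nondecreasing function $\omega$ with $\omega(s)\ge\sqrt s$ and $\omega(s)\to0$ as $s\to0$.

**Assumption 1.** *The tree is regular.* It has at most $M$ edges, and $\ell_e,w_e\in[1/M,M]$. Each $\gamma_e$ is $C^\beta$, its derivatives of orders $0,\dots,\beta$ have norm at most $M$, and $\|\dot\gamma_e\|\ge1/M$.

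**Assumption 2.** *The tree is embedded.* For all points $p,q$ of $T$, we have $d_T(p,q)\le M\omega(\|x_p-x_q\|)$.

Let $\mathcal T$ be the class of these trees. By compactness, every injectively embedded tree with regular $C^\beta$ edges belongs to it for some $M$ and $\omega$. We call $T$ *abrupt* if the lifts of distinct edges are at distance at least $1/M$. Up to the value of $M$, this means that the edges meeting at a node have distinct velocities there.

We observe independent variables $Y_1,\dots,Y_N$, each a noisy measurement $Y$ of a cell $Z\sim\mu_T$.

**Assumption 3.** *The noise can be removed from moments.* There is a constant $B$ such that, for every $j\ge1$ and every unit vector $\theta\in\mathbb R^{2n}$, a known function $H_{j,\theta}$ satisfies

$$\mathbb E[H_{j,\theta}(Y)\mid Z]=\langle\theta,Z\rangle^j,\qquad\mathbb E[H_{j,\theta}(Y)^2\mid Z]\le(Bj)^{2j}.$$

In Section 4 we verify this for additive subexponential noise and for Poisson counts, with $B$ independent of $n$. The noise may be much larger than the tree.

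For two trees with identified nodes, and for small $\varepsilon>0$, put

$$\operatorname{err}(T,\tilde T)=\max_i\|x_i-\tilde x_i\|+\max_{i,j}|d_T(i,j)-d_{\tilde T}(i,j)|,\qquad\kappa(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $M,\omega,B$, with the following property. Let $u>0$ and suppose that $\varepsilon=\sqrt{(n+u)/N}\le\varepsilon_0$. There is an estimator $\tilde T\in\mathcal T$ such that, for every $T\in\mathcal T$, the following hold with probability at least $1-e^{-u}$.*

*(i) The rooted trees $T$ and $\tilde T$ are isomorphic, by an isomorphism for which (ii)–(iv) hold.*

*(ii) For all edges and nodes, $|w_e-\tilde w_e|\le C\varepsilon$ and $|b_i|\,\|x_i-\tilde x_i\|\le C\varepsilon$.*

*(iii) If $T$ is abrupt, then $\operatorname{err}(T,\tilde T)\le Ce^{-c\kappa(\varepsilon)}$.*

*(iv) In all cases, $\operatorname{err}(T,\tilde T)$ is bounded by a function of $\varepsilon$ that tends to $0$. If $\omega(s)=O(s^a)$ near $0$ for some $a>0$, this function can be taken to be $C\kappa(\varepsilon)^{-c}$.*

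Taking $u=\varepsilon_0^2N/2$ shows that, once $N\ge2n/\varepsilon_0^2$, the topology is recovered with exponentially small probability of error. Part (ii) covers the root, the leaves, and the fate probabilities, which are the normalized fluxes into the leaves. When all fluxes are equal, no node is balanced, and (ii) locates every node.

**Theorem 2.** *Let $Y=Z+\xi$, with independent noise $\xi\sim\mathcal N(0,\sigma^2I)$. There are $c,C,N_0>0$, depending only on $\beta$ and $\sigma$, such that the following holds for $N\ge\max(N_0,n)$. In each case below, every estimator makes, for some tree of $\mathcal T$ of the stated kind and with probability at least $1/4$, an error of at least:*

*(a) $c\sqrt{n/N}$ on the position of the leaf of a one-edge tree;*

*(b) $N^{-C/\log\log N}$ on the position of the branching node, and likewise on its $d_T$-distance to the root, for abrupt trees with a single, balanced bifurcation;*

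*(c) $(\log N)^{-C}$ on the same quantities, for trees with a single, balanced bifurcation and $C^1$ paths from the root to the leaves;*

*(d) $(\log N)^{-C}$ in cases (a) and (b), if only the noisy positions are observed.*

The loss in (d) is not caused by an unknown time scale: in the trees we construct, the first gene is an exact clock.

## 3 Distances between trees as oriented varifolds

For bandwidths $\sigma_x,\sigma_t>0$, consider the kernel

$$\mathcal K(z,z')=e^{-\|x-x'\|^2/\sigma_x^2}\,e^{-(2-2\langle v,v'\rangle)/\sigma_t^2}.$$

On unit velocities it is exactly the Gaussian kernel of [14]. For $T,\tilde T\in\mathcal T$, write

$$\nu=\mu_T-\mu_{\tilde T},\qquad d_{W^*}(T,\tilde T)^2=\iint\mathcal K\,d\nu\,d\nu .$$

This distance controls the tree at any fixed bandwidth.

**Theorem 3.** *Conclusions (i)–(iv) hold for all $T,\tilde T\in\mathcal T$ with $d_{W^*}(T,\tilde T)\le\varepsilon\le\varepsilon_0$. The constants depend on $M,\omega,n,\sigma_x,\sigma_t$. The bounds $C\varepsilon$, $Ce^{-c\kappa(\varepsilon)}$ and $C\kappa(\varepsilon)^{-c}$ are optimal up to the values of $c$ and $C$.*

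Theorems 1 and 3 both rest on a comparison of moments.

**Proposition 1.** *Let $A\ge1$, $0\le\lambda\le A/n$ and $g(x)=e^{-\lambda\|x\|^2}$. Suppose that $T,\tilde T\in\mathcal T$ satisfy*

$$\Big|\int g(x)\langle\theta,z\rangle^j\,d\nu\Big|\le\varepsilon\,(j+2)^{A(j+1)}\tag{2}$$

*for all $j\ge0$ and all unit vectors $\theta$. If $\varepsilon\le\varepsilon_0$, then (i)–(iv) hold. All constants depend only on $M,\omega,A$.*

We prove this through four lemmas. In their proofs, $c$ and $C$ are positive constants depending only on $M,\omega,A$, and $\varepsilon$ is sufficiently small.

Let us first prepare the test functions. For a polynomial $P$, let $|P|$ be the infimum of the sum of the absolute values of the coefficients, over all expansions of $P$ into products of unit linear forms. The empty product is allowed. This defines a submultiplicative norm. The polarization identity

$$\prod_{l=1}^j\langle\theta_l,z\rangle=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Big\langle\sum_ls_l\theta_l,z\Big\rangle^j\tag{3}$$

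expresses such a product through powers of unit linear forms, with total coefficient at most $j^j/j!\le e^j$. Hence (2) gives

$$|\nu(gP)|\le\varepsilon\,e^j(j+2)^{A(j+1)}|P|\qquad\text{if }\deg P\le j.\tag{4}$$

Lemmas 1 and 4 use polynomials indexed by an integer $k$. They have degree at most $C_0k$ and norm at most $(2k)^{C_0k}$, where $C_0$ depends only on $M$ and $A$. For these, (4) is at most $\varepsilon(2k)^{Ck}$. We fix $k=\lfloor c_0\kappa(\varepsilon)\rfloor$ with $c_0$ small enough that they all satisfy

$$|\nu(gP)|\le\sqrt\varepsilon\le e^{-k}.\tag{5}$$

For $j\ge1$, the set $\Gamma\cup\tilde\Gamma$ has a $1/j$-net with at most $Cj$ points. Let $\Pi_j$ be the orthogonal projection onto their span. It moves each point of $\Gamma\cup\tilde\Gamma$ by at most $1/j$. For $\zeta\in\Gamma\cup\tilde\Gamma$, put

$$\Phi_{j,\zeta}(z)=\Big(1-\frac{\|\Pi_j(z-\zeta)\|^2}{16M^2}\Big)^j .$$

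Its degree is at most $2j$, and expanding in an orthonormal basis of the span gives $|\Phi_{j,\zeta}|\le(Cj)^j$. On $\Gamma\cup\tilde\Gamma$ it takes values in $[0,1]$ and satisfies

$$\Phi_{j,\zeta}(z)\ge\tfrac12\ \text{ if }\|z-\zeta\|\le j^{-1/2},\qquad\Phi_{j,\zeta}(z)\le e^{-cj\|z-\zeta\|^2}\ \text{ if }\|z-\zeta\|\ge4/j.\tag{6}$$

**Lemma 1.** *The Hausdorff distance between $\Gamma$ and $\tilde\Gamma$ is at most $h=k^{-1/4}$.*

*Proof.* Suppose that $\zeta\in\Gamma$ is at distance more than $h$ from $\tilde\Gamma$. By Assumption 1, the ball of radius $k^{-1/2}$ around $\zeta$ has $\mu_T$-mass at least $ck^{-1/2}$. Since $c\le g\le1$ on both trees, (6) yields

$$\nu(g\Phi_{k,\zeta})\ge ck^{-1/2}-e^{-c\sqrt k}.$$

This contradicts (5) for large $k$. The same argument applies with the trees exchanged. ∎

We call a quantity *small* if it is bounded by a fixed expression obtained from $h$ by sums, multiplications by constants and applications of $\omega$. Such a bound tends to $0$ with $h$. It is $O(h^c)$ if $\omega(s)=O(s^a)$.

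**Lemma 2.** *There is an isomorphism of unrooted trees between $T$ and $\tilde T$ for which all distances $\|x_i-\tilde x_i\|$, and all Hausdorff distances between $\Gamma_e$ and $\tilde\Gamma_e$, are small.*

*Proof.* For points of either tree, write $p\approx q$ if their positions are at a small distance. By Assumptions 1 and 2, two points of the same tree satisfy $p\approx q$ exactly when their shortest-path distance is small. By Lemma 1, every point has a *partner* in the other tree whose position is within $h$ of its own. We use the following fact in both directions:

$(*)$ If $p\in[q_1,q_2]$ in $T$, and $\tilde q_1\approx q_1$, $\tilde q_2\approx q_2$ are points of $\tilde T$, then $p\approx\tilde p$ for some $\tilde p\in[\tilde q_1,\tilde q_2]$.

To prove it, subdivide $[\tilde q_1,\tilde q_2]$ into steps of length at most $h$ and take partners. Adding $q_1$ and $q_2$ gives a chain from $q_1$ to $q_2$ in $T$ with small steps. The union of the paths between consecutive points is connected, so it contains $[q_1,q_2]$. Thus $p$ is at a small distance from a point of the chain, which proves $(*)$.

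Let $i$ be an end of $T$, that is, a node of degree one. Its partner lies on a path between two ends of $\tilde T$, with partners $q_1$ and $q_2$. By $(*)$, the point of $[q_1,q_2]$ nearest to $i$ is at a small distance from $i$. It is therefore $i$ itself or an interior point of the edge at $i$. In either case it must be an endpoint of $[q_1,q_2]$. So $i\approx\tilde\imath$ for an end $\tilde\imath$ of $\tilde T$.

A branching node $i$ lies on the three paths joining some three ends. By $(*)$, its partner is at a small distance from the three paths joining the corresponding ends of $\tilde T$. In a tree, the largest of these three distances equals the distance to the common point of the three paths. That point is a node $\tilde\imath$, and $i\approx\tilde\imath$.

The same holds with the trees exchanged. Distinct nodes of one tree have positions at distance at least $c$, so $i\mapsto\tilde\imath$ is a bijection. A node outside a path between nodes is at distance at least $1/M$ from it. Hence $(*)$ shows that the bijection and its inverse preserve betweenness. Two nodes are adjacent exactly when no third node lies between them, so we have an isomorphism.

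Finally, let $z_e(t)$ be within $h$ of $\tilde z_f(t')$. By $(*)$, the latter lies over a point of $\tilde T$ at a small distance from the edge $e$. If $f\ne e$, this point is at a small distance from an endpoint of $e$, so $\min(t,\ell_e-t)$ is small. Thus all of $\Gamma_e$, except for two arcs of small length, is within $h$ of $\tilde\Gamma_e$. The converse is symmetric. ∎

From now on we identify the nodes and edges of the two trees. The next proof uses annihilating polynomials, as in Prony's method.

**Lemma 3.** *The isomorphism preserves the root, and (ii) holds.*

*Proof.* Fix a node $i$ and put

$$F(x)=\prod_{y\in\{x_j,\tilde x_j\,:\,j\ne i\}}\frac{\langle x-y,x_i-y\rangle}{\|x_i-y\|^2}.$$

The denominators are bounded below by Lemma 2. Moreover $F(x_i)=1$, and $F$ vanishes at $x_j$ and $\tilde x_j$ for $j\ne i$.

Let $l(x)$ be either $1$ or $\langle\theta,x-\tilde x_i\rangle$ with $\theta$ a unit vector, and put $f=gFl$. Then

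$$\langle\nabla f,v\rangle=gP,\qquad P=\langle\nabla(Fl),v\rangle-2\lambda\langle x,v\rangle Fl .$$

The degree and norm of $P$ are bounded, because $Fl$ is a product of boundedly many affine functions of bounded norm and $|\lambda\langle x,v\rangle|\le\lambda n\le A$. By (1) and (4),

$$|b_if(x_i)-\tilde b_if(\tilde x_i)|\le C\varepsilon .$$

The second choice of $l$ gives $|b_i|\,\|x_i-\tilde x_i\|\le C\varepsilon$. By symmetry, $|\tilde b_i|\,\|x_i-\tilde x_i\|\le C\varepsilon$. Since $gF$ is $C$-Lipschitz on the ball of radius $M$, the choice $l=1$ then gives $|b_i-\tilde b_i|\le C\varepsilon$.

Now sum the balances over the nodes that lie below an edge $e$ in $T$. For $T$, the sum is $w_e$. For $\tilde T$, it is $\tilde w_e$ if $e$ has the same orientation in both trees, and $-\tilde w_e$ otherwise. The two sums differ by at most $C\varepsilon$, while fluxes are at least $1/M$. So all orientations agree, and $|w_e-\tilde w_e|\le C\varepsilon$. ∎

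**Lemma 4.** *If $T$ is abrupt, then $\operatorname{err}(T,\tilde T)\le Ce^{-ck}$.*

*Proof.* Fix an edge $e=(i,i')$. Let $U=\Gamma_e\cup\tilde\Gamma_e$, and let $U'$ be the union of all other lifts of both trees. For a large constant $j$, put

$$p=\frac1{\ell_e}\int_0^{\ell_e}\Phi_{j,z_e(t)}\,dt .$$

By Lemma 2, every point of $U$ is within $j^{-1/2}/2$ of $\Gamma_e$, and every point of $U'$ is at distance at least $1/(2M)$ from $\Gamma_e$. By (6), we have $p\ge cj^{-1/2}$ on $U$ and $p\le e^{-cj}$ on $U'$. We can therefore choose $j$ and $a>0$, depending only on $M$, so that $p\in[3a,1]$ on $U$ and $p\in[0,a]$ on $U'$.

We amplify this gap with the polynomial

$$\chi=\sum_{2ak\le l\le k}\binom kl p^l(1-p)^{k-l}.$$

Hoeffding's inequality for the binomial law gives $|\chi-\mathbf 1_U|\le e^{-2a^2k}$ on $U\cup U'$. Also $\deg\chi\le2jk$ and $|\chi|\le(1+2|p|)^k\le C^k$.

To remove the weight $g$, put $G=\sum_{l\le k}(\lambda\|x\|^2)^l/l!$. Then $|G|\le e^A$, and $|gG-1|\le Ce^{-k}$ on both trees. Applying (5) to $\chi G$ and to $\chi G\langle\theta,v\rangle$ gives

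$$|w_e\ell_e-\tilde w_e\tilde\ell_e|\le Ce^{-ck},\qquad\|w_e(x_{i'}-x_i)-\tilde w_e(\tilde x_{i'}-\tilde x_i)\|\le Ce^{-ck}.$$

By Lemma 3, the fluxes and the positions of the roots differ by at most $C\varepsilon$. We conclude by dividing by the fluxes and summing along paths. ∎

*Proof of Proposition 1.* Only the durations in (iv) remain to be controlled. Let $\eta$ be a small bound for all the distances in Lemma 2. In both trees,

$$\|\gamma_e(t)-\gamma_e(t')\|\ge c|t-t'|.\tag{7}$$

This follows from Taylor's formula if $|t-t'|\le M^{-2}$, and from Assumption 2 otherwise.

For $t\le t_*=\min(\ell_e,\tilde\ell_e)$, choose $t'$ with $\|z_e(t)-\tilde z_e(t')\|\le\eta$. By (7),

$$\|\dot\gamma_e(t)-\dot{\tilde\gamma}_e(t)\|\le\eta+M|t-t'|\le C\eta+C\|\gamma_e(t)-\tilde\gamma_e(t)\|.$$

The curves start within $\eta$ of each other, so Grönwall's inequality gives $\|\gamma_e(t_*)-\tilde\gamma_e(t_*)\|\le C\eta$. At time $t_*$, one curve is at its endpoint, and the other is therefore within $C\eta$ of its own. By (7), $|\ell_e-\tilde\ell_e|\le C\eta$. ∎

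*Proof of the bounds in Theorem 3.* Take $\lambda=\sigma_x^{-2}$ and $Sz=\sqrt2\,(x/\sigma_x,v/\sigma_t)$. Expanding the kernel gives

$$d_{W^*}(T,\tilde T)^2=e^{-2/\sigma_t^2}\sum_{j\ge0}\frac1{j!}\Big\|\int g(x)(Sz)^{\otimes j}\,d\nu\Big\|^2 .$$

Pairing the $j$-th tensor with $(S^{-1}\theta)^{\otimes j}$ bounds the left side of (2) by $e^{1/\sigma_t^2}\|S^{-1}\|^j\sqrt{j!}\,\varepsilon$. So Proposition 1 applies with $A$ large enough. Optimality is proved in Section 5. ∎

## 4 Construction of the estimator

The estimator selects a tree whose varifold has the observed moments.

*Proof of Theorem 1.* We use the following standard fact. If a real random variable has second moment at most $s^2$, and $t\ge1$, then its mean can be estimated from $N$ samples to within $Cs\sqrt{t/N}$ with probability at least $1-e^{-t}$. For $t\le cN$ this is achieved by the median of means [13], and otherwise by the estimate $0$.

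For each $j\ge1$, choose a $(2je^j)^{-1}$-net $\Theta_j$ of the unit sphere of $\mathbb R^{2n}$ with

$$\#\Theta_j\le(1+4je^j)^{2n}\le e^{6jn}.$$

For $\theta\in\Theta_j$, apply the fact above to $H_{j,\theta}(Y)$ with $t=7jn+u$. By a union bound, with probability at least $1-e^{-u}$, all the resulting estimates are within

$$\tau_j=C(Bj)^j\sqrt{7j}\,\varepsilon$$

of the corresponding moments $\int\langle\theta,z\rangle^jd\mu_T$.

Let $\tilde T$ be a tree of $\mathcal T$ whose moments are within $2\tau_j$ of all these estimates, or a fixed tree if there is none. The constraints are void for large $j$, so the choice can be made measurably from a countable dense family. On the event above, such a tree exists.

On this event, $m_j(\theta)=\int\langle\theta,z\rangle^jd\nu$ is bounded by $3\tau_j$ on $\Theta_j$. Let $D_j$ be the maximum of $|m_j|$ on the sphere. By (3), the associated symmetric multilinear form has norm at most $e^jD_j$, so $m_j$ is $je^jD_j$-Lipschitz on the unit ball. Hence $D_j\le3\tau_j+D_j/2$, that is, $D_j\le6\tau_j$.

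Since $\nu$ has total mass zero, (2) holds with $\lambda=0$ and with $A$ depending only on $B$. Proposition 1 concludes the proof. ∎

Let us now verify Assumption 3 in two models. Suppose that $G(s,Y)$ is holomorphic in $s$ near a fixed closed disc centered at $0$. Suppose also that on this disc it has conditional mean $e^{s\langle\theta,Z\rangle}$ and bounded conditional second moment. By Cauchy's formula, $H_{j,\theta}=\partial_s^jG(0,\cdot)$ then satisfies the assumption.

- *Additive noise.* Let $Y=Z+\xi$, where $\xi$ is independent of $Z$, has a known law, and satisfies $\mathbb Ee^{|\langle\theta,\xi\rangle|/R}\le2$ for all unit $\theta$. Take $G=e^{s\langle\theta,Y\rangle}/\mathbb Ee^{s\langle\theta,\xi\rangle}$ for $|s|\le1/(4R)$. On this disc the denominator has modulus at least $1/2$.

- *Counts.* Let $v=D_1x^{\mathrm u}-D_2x$, where $x^{\mathrm u}$ is the vector of unspliced abundances and the known diagonal rate matrices have diagonal entries in $[1/R,R]$. Let $Y$ have independent Poisson entries with means $\Lambda=(x,x^{\mathrm u})\ge0$. Write $\langle\theta,z\rangle=\langle\vartheta,\Lambda\rangle$ and take $G=\prod_l(1+s\vartheta_l)^{Y_l}$. For $|s|\le1$, its second moment is at most $\exp(\|\Lambda\|(2\|\vartheta\|+\|\vartheta\|^2))$, which is bounded in terms of $M$ and $R$.

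## 5 Construction of indistinguishable trees

The lower bounds come from trees with many equal moments. In this section, constants depend only on $\beta$, except in the last two proofs, where they also depend on the noise level or the bandwidths.

**Proposition 2.** *For every $k\ge2$, the class $\mathcal T$ contains the following pairs of planar trees.*

*(b) Two abrupt trees with a single, balanced bifurcation, whose varifolds have equal moments up to degree $k$. Their branching nodes differ by at least $e^{-Ck}$, both in position and in $d_T$-distance to the root.*

*(c) Two trees as in (b), but with $C^1$ paths instead of abrupt branching, and with differences at least $k^{-C}$.*

*(d) Two abrupt trees as in (b), with only the moments of the positions required to agree, and with differences at least $k^{-C}$. Likewise, two one-edge trees with equal position moments up to degree $k$, whose leaves are at least $k^{-C}$ apart.*

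We will move a node slightly, and then restore the moments by deforming the edge at the root. This requires two lemmas.

All our edges are graphs $t\mapsto(t,y(t))$. On such an edge, a polynomial in $z$ becomes a Lagrangian $L(t,y,p)$ evaluated at $p=\dot y$. Write $Jy(t)=(t,y(t),\dot y(t),\ddot y(t))$. The norm $\|y\|_{C^\beta}$ is the largest supremum norm of the derivatives of orders $0,\dots,\beta$.

Fix a smooth even function $\varphi$, supported in $(-1,1)$, equal to $1$ on $[-2/3,2/3]$, and nonincreasing on $[0,1]$. For $0<\rho\le1$, put

$$Q=[-1,\rho]\times[-\rho,\rho]^3,\qquad K=2k^2/\rho,$$

and let $\|\cdot\|_Q$ be the supremum norm on $Q$.

Markov's inequality states that, on an interval of length $l$, differentiation multiplies the supremum norm of a polynomial of degree at most $k$ by at most $2k^2/l$. Hence $\|\partial_iF\|_Q\le K\|F\|_Q$ whenever $\deg F\le k$. Iterating this and summing the Taylor series gives

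$$|\partial_iF|\le3K\|F\|_Q\quad\text{within $\ell^1$-distance $1/K$ of $Q$.}\tag{8}$$

Let $0<\alpha\le1$, and let $y$ have compact support in $(-1,0)$ and $\|y\|_{C^\beta}\le1/32$. We say that $y$ is *$(\rho,\alpha)$-filling* if there is a compact set $S\subset[-1+1/K,-1/K]$ such that $Jy(S)\subset Q$ and

$$\max_{t\in S}|F(Jy(t))|\ge\alpha\|F\|_Q\qquad\text{whenever }\deg F\le k .$$

**Lemma 5.** *There is a $(1,e^{-Ck})$-filling function. There is also a $(\rho,1/2)$-filling function with $\rho\ge k^{-C}$.*

*Proof.* We start with an interpolation bound. Suppose that a subset of $[-1,1]$ is indexed by binary sequences, and that points whose indices first differ at place $j$ are at least $\tau^{2j}$ apart, where $0<\tau<1$. We claim that a polynomial of degree at most $2k$ that is bounded by $1$ on this set is bounded by $e^{C(\tau)k}$ on $[-3,3]$.

Choose $l$ with $2k<2^l\le4k$, and use the $2^l$ points whose indices vanish after place $l$. The product of the distances from one of them to the others is at least

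$$\prod_{j=1}^l\tau^{2j\,2^{l-j}}\ge\tau^{4\cdot2^l}.$$

Lagrange interpolation gives the bound $2^l(4\tau^{-4})^{2^l}$, which proves the claim.

Now cut $[-3/4,-1/4]$ into $33$ equal intervals. Keep the $16$ even-numbered ones, label them by $\Omega=\{0,1\}^4$, and iterate. Let $S$ be the resulting Cantor set. The intervals of generation $j$ are indexed by words $a=(a_1,\dots,a_j)\in\Omega^j$. They have centers $t_a$, length $l_j=33^{-j}/2$, and mutual distances at least $l_j$. Writing $a_j=(a_{j,0},\dots,a_{j,3})$, define

$$y(t)=\sum_{j\ge1}\tau^j\sum_{a\in\Omega^j}\varphi\Big(\frac{t-t_a}{l_j}\Big)\Big(a_{j,0}+a_{j,1}t+a_{j,2}\frac{t^2}2\Big).$$

Within one generation the supports are disjoint, so generation $j$ has $C^\beta$ norm at most $C(33^\beta\tau)^j$. We fix $\tau\le1/66$ so small that $\|y\|_{C^\beta}\le1/32$.

At the point $t\in S$ with address $(a_j)_{j\ge1}$, we have

$$Jy(t)=(t,\ c_0+c_1t+c_2t^2/2,\ c_1+c_2t,\ c_2),\qquad c_i=\sum_j\tau^ja_{j,i}.\tag{9}$$

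Each $c_i$ ranges independently over a set to which the claim applies. Once $c_0,c_1,c_2$ are fixed, the digits $a_{j,3}$ remain free, so $t$ also ranges over such a set.

Suppose that $|F\circ Jy|\le1$ on $S$. Composing $F$ with the right side of (9) gives a polynomial of degree at most $2k$ in each of $t,c_0,c_1,c_2$. We apply the claim first in $t$, and then in each $c_i$. This bounds the polynomial by $e^{Ck}$ on $[-3,3]^4$. Every point of $[-1,1]^4$ has the form (9) with $|c_i|\le3$, so $\|F\|_Q\le e^{Ck}$ for $\rho=1$. This proves the first statement.

For the second, let $G=20k^2$ and cut $[-1,0]$ into $G^4$ equal intervals. Let $S$ be the set of their centers $t_l$. Group the intervals into $G$ blocks of $G^3$ consecutive ones. Within each block, match them with the centers of the $G^3$ equal subcubes of $[-\rho,\rho]^3$. Let $P_l$ be the quadratic polynomial whose value and first two derivatives at $t_l$ are given by the matched center. Put

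$$y(t)=\sum_l\varphi\big(2G^4(t-t_l)\big)P_l(t),\qquad\rho=cG^{-4\beta}.$$

For small $c$, we have $\|y\|_{C^\beta}\le1/32$ and $S\subset[-1+1/K,-1/K]$. Every point of $Q$ is within $2/G$ of a point of $Jy(S)$ in the first coordinate, and within $\rho/G$ of it in the others. By Markov's inequality, the values of $F$ at these two points differ by at most $7k^2G^{-1}\|F\|_Q\le\|F\|_Q/2$. ∎

Deforming an edge with fixed endpoints cannot change the integral of a Lagrangian of the form $\partial_tf+p\,\partial_yf$. We show next that this is the only obstruction to small corrections.

Let $\mathcal L$ be the space of polynomials $L(t,y,p)$ of degree at most $k$ with $L(t,0,0)=0$ and $L_p(t,y,0)=0$. Every $L$ of degree at most $k$ satisfies

$$L-(\partial_tf+p\,\partial_yf)\in\mathcal L,\qquad f(t,y)=\int_0^yL_p(t,s,0)\,ds+\int_0^tL(s,0,0)\,ds.\tag{10}$$

Consider the Euler–Lagrange expression

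$$\mathcal EL(t,y,p,q)=L_y-L_{pt}-pL_{py}-qL_{pp},$$

and put $\|L\|=\|\mathcal EL\|_Q$. For $L\in\mathcal L$, we have $L_y(t,y,0)=\mathcal EL(t,y,0,0)$. Comparing $q=\rho$ with $q=-\rho$ gives $|L_{pp}|\le\|L\|/\rho$ on $Q$. Integrating these two bounds yields

$$\|L\|_Q\le2\|L\|.\tag{11}$$

In particular $\|\cdot\|$ is a norm on $\mathcal L$. We give $\mathcal L^*$ the dual norm.

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $y$ be $(\rho,\alpha)$-filling, and let $\psi\in\mathcal L^*$ satisfy $\|\psi\|\le(\alpha/K)^{C_1}$. Then there is a smooth $\eta$ with compact support in $(-1,0)$ and $\|\eta\|_{C^\beta}\le1/32$ such that*

$$\int_{-1}^0\big[L(t,y+\eta,\dot y+\dot\eta)-L(t,y,\dot y)\big]\,dt=\psi(L)\qquad\text{for all }L\in\mathcal L.\tag{12}$$

*Proof.* Put $\delta=\alpha/(12K)\le1/96$. Let $X$ be the space of smooth functions supported within distance $\delta$ of $S$, with the $C^\beta$ norm. By integration by parts, the left side of (12) equals

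$$\int_0^1\!\!\int\mathcal EL\big(J(y+s\eta)\big)\,\eta\,dt\,ds=(D\eta)(L)+\mathcal R(\eta)(L),$$

where $(D\eta)(L)=\int\mathcal EL(Jy)\,\eta\,dt$ is the linear part.

The map $Jy$ is $2$-Lipschitz for the $\ell^1$ norm. If $\|\eta\|\le\delta$, all the jets over the support of $\eta$ are therefore within $5\delta\le1/K$ of $Q$. By (8),

$$\|\mathcal R(\eta)\|\le9K\|\eta\|^2\le\|\eta\|^2/\delta.\tag{13}$$

We now construct a right inverse of $D$. Let $\|L\|=1$, and choose $t_0\in S$ with $|\mathcal EL(Jy(t_0))|\ge\alpha$. By (8), the function $\mathcal EL\circ Jy$ stays within $6K\delta=\alpha/2$ of its value at $t_0$ for $|t-t_0|\le\delta$. With the appropriate sign, $\eta=\pm c\delta^\beta\varphi((t-t_0)/\delta)$ has norm at most $1$ and satisfies

$$(D\eta)(L)\ge c\alpha\delta^{\beta+1}\ge\delta^C .$$

The image of the unit ball of $X$ under $D$ is a convex subset of the finite-dimensional space $\mathcal L^*$. By separation, it contains the open ball of radius $\delta^C$.

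By Auerbach's lemma, $\mathcal L^*$ has a basis of unit vectors whose coordinate functionals have norm one. Its dimension is at most $(k+1)^3\le\delta^{-2}$. Choosing preimages of the basis vectors gives a linear right inverse $R$ of $D$ with $\|R\|\le\delta^{-C_2}$.

Take $C_1$ so large that $\|\psi\|\le\delta^{2C_2+2}$. If $\|\phi\|\le2\|\psi\|$, then $\|R\phi\|\le\delta$, and (13) gives

$$\|\mathcal R(R\phi)\|\le4\delta^{-2C_2-1}\|\psi\|^2\le\|\psi\|.$$

The continuous map $\phi\mapsto\psi-\mathcal R(R\phi)$ thus preserves the closed ball of radius $2\|\psi\|$. By Brouwer's theorem it has a fixed point $\phi$, and $\eta=R\phi$ satisfies (12). ∎

*Proof of Proposition 2.* For $0\le h\le c\rho^\beta$, put $s_h(t)=t-h\varphi(t/\rho)$ on $[h,1]$. If $c$ is small, then

$$s_h(h)=0,\qquad1\le\dot s_h\le2,\qquad t-h\le s_h(t)\le t,\qquad\|s_h\|_{C^\beta}\le C,$$

and $s_h(t)=t$ for $t\ge\rho$.

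Let $m\in\{1,2\}$, and let $y$ have compact support in $(-1,0)$ and $\|y\|_{C^\beta}\le1/16$. We define a tree $T(y,h)$ by

- a trunk $t\mapsto(t,y(t))$ on $[-1,h]$, with flux $1/2$;
- two branches $t\mapsto(t,\pm s_h(t)^m/4)$ on $[h,1]$, each with flux $1/4$.

The total mass is one, the branching node is balanced, and the root and leaves do not depend on $y$ or $h$. Assumption 1 holds. Two points on a common path from the root satisfy $d_T\le\min(2,\|x_p-x_q\|)$. Two points on opposite branches satisfy $\|x_p-x_q\|\ge d_T^2/8$. So Assumption 2 holds as well.

For $m=1$, the slopes of distinct edges differ by at least $3/16$, so the tree is abrupt. For $m=2$, its paths are $C^1$.

We take $y$ from Lemma 5 and choose the parameters as follows.

| Case | $m$ | $\rho$ | $\alpha$ |
|---|---|---|---|
| (b) | $1$ | $1$ | $e^{-Ck}$ |
| (c) | $2$ | at least $k^{-C}$ | $1/2$ |
| (d) | $1$ | at least $k^{-C}$ | $1/2$ |

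For $L\in\mathcal L$, let $\psi(L)=\mu_{T(y,0)}(L)-\mu_{T(y,h)}(L)$. Only times $t\in[0,\rho]$ contribute. In cases (b) and (c), all heights and slopes at these times lie in $[-\rho,\rho]$.

By (11), the interval $[0,h]$ contributes at most $2h\|L\|$. On $[h,\rho]$, corresponding heights and slopes differ by at most $Ch/\rho$, while the partial derivatives of $L$ are bounded by $2K\|L\|$ on $Q$. Hence

$$\|\psi\|\le CKh.\tag{14}$$

In case (d), the heights still lie in $[-\rho,\rho]$. So (14) holds on the subspace of $\mathcal L$ of polynomials independent of $p$. In this case we let $\psi$ denote a Hahn–Banach extension from that subspace.

Take $h=(\alpha/K)^{C_3}$ with $C_3$ large. Then $h\le c\rho^\beta$, and Lemma 6 applies to $2\psi$. Since the trunk has flux $1/2$, the trees $T(y,0)$ and $T(y+\eta,h)$ give the same integral to every $L\in\mathcal L$. In case (d), this holds for those $L$ that are independent of $p$.

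By (1), the two trees also give the same integral to every $\partial_tf+p\,\partial_yf$. The reduction (10) preserves independence of $p$, so all the required moments agree. The branching nodes and the durations of the trunks differ by $h$. This is at least $e^{-Ck}$ in case (b), and at least $k^{-C}$ in cases (c) and (d).

For the one-edge trees, keep $y$ and $\rho$ from case (d). Consider the graph of

$$y(t)+h\,(1-\varphi(t/\rho))\,\mathbf 1_{t>0},\qquad-1\le t\le\rho,$$

with flux $1/(1+\rho)$. Its leaf is $(\rho,h)$. The integral of a function of $t$ alone does not depend on $h$. On the elements of $\mathcal L$ independent of $p$, the difference from the tree with $h=0$ again satisfies (14). The same extension and Lemma 6 then restore the position moments. ∎

*Proof of Theorem 2.* For (a), translate a fixed segment by an unknown vector in the unit ball. Even when the stage of each cell is revealed, the problem is that of estimating the mean of an $n$-dimensional Gaussian law from $N$ samples. The classical lower bound for this problem is $c\sqrt{n/N}$ [18, Chapter 2].

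For the other cases, take a pair from Proposition 2. Let $\nu$ be the difference of the two varifolds, or of their position marginals in case (d). The likelihood ratios of $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ have $L^2$ inner product $e^{\langle z,z'\rangle/\sigma^2}$. By the Cauchy–Schwarz inequality, the laws $P,\tilde P$ of one observation satisfy

$$\|P-\tilde P\|_1^2\le\iint e^{\langle z,z'\rangle/\sigma^2}d\nu\,d\nu\le4\sum_{j>k}\frac{C^j}{j!}\le(C'/k)^k,$$

because the terms of degree at most $k$ vanish.

Take $k=\lceil3\log N/\log\log N\rceil$. For large $N$, the laws of the two samples are then at total variation distance at most $1/2$. Suppose that a parameter differs by $h$ between the two trees. Then every estimator of it errs by at least $h/2$, with probability at least $1/4$, under one of them. The values of $h$ in Proposition 2 give (b), (c) and (d). ∎

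*Proof of optimality in Theorem 3.* Translating a tree by a vector of length $c\varepsilon$ moves it by at most $\varepsilon$ in $d_{W^*}$. So the linear bound is optimal.

For bounded $z,z'$, the entire function $s\mapsto\mathcal K(sz,z')$ is bounded by $e^{C(1+|s|^2)}$. Cauchy's estimate on $|s|=\sqrt k$ shows that $\mathcal K$ is within $(C/k)^{k/2}$ of a polynomial of degree at most $k$ in $z$. The pairs (b) and (c) of Proposition 2 therefore satisfy $d_{W^*}\le2(C/k)^{k/4}$. For small $\varepsilon$ and $k=\lceil5\kappa(\varepsilon)\rceil$, this is at most $\varepsilon$. Their errors are at least $e^{-C\kappa(\varepsilon)}$ and $\kappa(\varepsilon)^{-C}$, respectively. ∎

## 6 Conclusion

We have determined how accurately a differentiation tree can be inferred from a steady-state snapshot with noise of fixed size. With RNA velocity, the root, the leaves and the fate probabilities are estimated at the parametric rate, although the edges are unknown curves. The shortest-path distance is estimated at a nearly polynomial rate when branching is abrupt, and only at a logarithmic rate when it is tangential. Without velocities, the leaves and the distance are both limited to logarithmic rates.

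The results assume a known noise law and a constant flux along each edge. The constants in the two slower exponents are not determined, and we have not shown that the estimator can be computed efficiently. An efficient algorithm, and an extension to populations that proliferate along the edges, are the natural next steps.
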